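# On the oracle complexity of derivative-free algorithms for smooth nonconvex minimization with rounded function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case analyses of derivative-free methods usually treat round-off as bounded noise. For a function of $n$ variables with Lipschitz Hessian and noise of size $\delta$, central differences guarantee a gradient norm of order $\sqrt n\,\delta^{2/3}$, and no method of polynomial cost can avoid a power of $n$. We show that rounding is different. A deterministic algorithm which sees only rounded values, and starts where some slope is visible, reaches every accuracy $\epsilon$ above a multiple of $\delta^{2/3}$ that is *independent of $n$*. This accuracy is optimal. Up to logarithms, the algorithm needs $O(n^2+n^{4/3}\epsilon^{-3/2})$ evaluations, as do the best known methods in exact arithmetic. A variant finds second-order critical points to the same order of accuracy. The first-order result survives errors made before rounding: $\frac34\log_2 n$ guard bits are sufficient and essentially necessary for deterministic methods, and $\frac12\log_2 n$ for randomized ones.

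**Keywords:** oracle complexity, worst-case analysis, round-off errors, finite differences, derivative-free optimization, nonconvex optimization.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is possibly nonconvex, is bounded below and has a Hessian with Lipschitz constant $L_H$. The aim is to find an $\epsilon$-critical point, that is, a point with $\|\nabla f(x)\|\le\epsilon$ in the Euclidean norm. Only values of $f$ are available, and they are reported with finitely many digits.

For exact values, Cartis, Gould and Toint (2010) showed that ARC-DFO, a finite-difference version of cubic regularization, needs $O(n^2\epsilon^{-3/2})$ evaluations. Doikov and Grapiglia (2023) reduced the factor $n^2$ to $n^{3/2}$ by reusing Hessians. Adil, Bullins, Sidford and Zhang (2025) obtained a bound of $O(n+n^{1/3}\epsilon^{-3/2})$ gradient evaluations up to logarithms, which Chen, Liu, Luo and Zhang (2026) removed. Differencing turns this into $O(n^2+n^{4/3}\epsilon^{-3/2})$ exact function values, the best such bound known to us.

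Cartis et al. left worst-case analysis under round-off as a challenge. The usual response has been to allow an arbitrary error of size $\delta$ in every value, and the attainable accuracy then deteriorates with $n$. Central differences determine the gradient to within $O(\sqrt n\,L_H^{1/3}\delta^{2/3})$ (Berahas, Cao, Choromanski and Scheinberg, 2022), and a factor $\sqrt n$ also appears for model-based methods (Chaudhry and Scheinberg, 2025). Some such loss is unavoidable, as Risteski and Li (2016) showed for convex problems. For second-order critical points, Jin, Liu, Ge and Jordan (2018) proved that polynomially many evaluations tolerate errors of order $\epsilon^{3/2}/n$ and, up to logarithms, no more. Their method for errors of order $\epsilon^{3/2}$ uses exponentially many evaluations.

Rounding, however, is a monotone function of the value being rounded. *Is it really as harmful as noise of the same size?* The purpose of this paper is to show that it is not. We let each value suffer an arbitrary error of size $\eta$, followed by a rounding error of size $\delta$. We prove that, up to logarithms, the best accuracy attainable at polynomial cost is

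$$L_H^{1/3}\big(\delta+n^{3/4}\eta\big)^{2/3}\ \text{ (deterministic)},\qquad L_H^{1/3}\big(\delta+n^{1/2}\eta\big)^{2/3}\ \text{ (randomized)}. \tag{1.2}$$

The main point is that no power of $n$ multiplies $\delta$, and that this costs only logarithmic factors in the number of evaluations.

We exploit the fact that a rounded value jumps where $f$ crosses a threshold, and that bisection can locate the jump. This is the principle of level-crossing sampling (Mark and Todd, 1981). The closest work in optimization recovers gradient directions and normalized Hessians from comparisons (Karabag, Neary and Topcu, 2021; Wang, Zhang, Tao, Zhang and Li, 2026). A comparison oracle can rank any two points. Rounding only compares values with certain fixed thresholds, whose level sets need not pass near the point of interest.

Section 2 states our assumptions and gives a first-order method which tolerates gradient errors proportional to $\epsilon$. Section 3 computes such gradients from rounded values. Section 4 treats second-order critical points, Section 5 proves the lower bounds in (1.2), and Section 6 discusses the results.

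## 2 The oracle and a first-order method with inexact gradients

We write $H(x)=\nabla^2f(x)$ and make the following assumptions.

**A.1:** The function $f$ is twice continuously differentiable, with $\|H(x)\|\le L_g$ and $\|H(x)-H(y)\|\le L_H\|x-y\|$ for all $x,y$.

**A.2:** There is a constant $f_{\rm low}$ such that $f\ge f_{\rm low}$.

**A.3:** The oracle returns $F(x)={\rm fl}(f(x)+\xi(x))$, where $|\xi(x)|\le\eta$, the map ${\rm fl}:\mathbb R\to\mathbb R$ is nondecreasing, and $|{\rm fl}(t)-t|\le\delta$ for all $t$.

**A.4:** The starting point satisfies $\|\nabla f(x_0)\|_\infty\ge\epsilon$.

Pure rounding is the case $\eta=0$, and arbitrary noise is the case $\delta=0$. Our algorithms know $L_H$, but neither $\xi$ nor ${\rm fl}$, and their own arithmetic is exact. Assumption A.4 makes one slope visible at the start. We show in Section 5 that deterministic methods cannot do without such an assumption.

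Define

$$N=\frac{\sqrt{L_H}\,(f(x_0)-f_{\rm low})}{\epsilon^{3/2}},\qquad \chi=\frac{L_g}{\sqrt{L_H\epsilon}},\qquad \Lambda=\log(2+n+N+\chi).$$

All constants hidden in $O(\cdot)$ from now on are absolute. Given $E>0$, the change of units

$$(f,F)\mapsto \frac{(f(\rho\,\cdot),F(\rho\,\cdot))}{L_H\rho^3},\qquad \rho^2=\frac{\epsilon}{EL_H}, \tag{2.1}$$

makes $L_H=1$ and $\epsilon=E$. It preserves A.1–A.4, $N$ and $\chi$, and multiplies $\delta$ and $\eta$ by $E^{3/2}L_H^{1/2}\epsilon^{-3/2}$. When $L_H\le1$, the remainder $R_x(s)$ of the second-order Taylor expansion of $f$ at $x$ satisfies

$$|R_x(s)|\le\tfrac16\|s\|^3,\qquad \|\nabla R_x(s)\|\le\tfrac12\|s\|^2,\qquad\|\nabla^2R_x(s)\|\le\|s\|. \tag{2.2}$$

In the rest of this section, we suppose that

$$L_H\le1\quad\text{and each call at $x$ returns a vector $G(x)$ with } \|G(x)-\nabla f(x)\|\le1. \tag{2.3}$$

The next algorithm integrates $\ddot x=-\nabla f(x)$ from rest, using the scheme of Newmark (1959) with an outdated Hessian. Restarting after sufficient movement follows Li and Lin (2023). Combining this with Hessian reuse follows Adil et al. (2025).

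> **Algorithm 2.1: NMK**
>
> **Step 0:** Set $K=\max[4,\lceil n^{1/3}\rceil]$, $\kappa=16(K+1)^2$ and $k=0$.
>
> **Step 1:** Compute $g_k=G(x_k)$. If $\|g_k\|\le39$, return $x_k$.
>
> **Step 2:** If $K^2$ divides $k$, let $B$ be the symmetric part of the matrix with columns $G(x_k+e_i)-g_k$, where $e_i$ is the $i$-th coordinate vector. Otherwise keep $B$.
>
> **Step 3:** If $B$ has an eigenvalue below $-2\kappa$, let $d$ be a corresponding unit eigenvector and go to Step 6.
>
> **Step 4:** Set $s_0=v_{-1}=0$. For $j=0,\dots,K-1$, compute
> $$v_j=v_{j-1}-(\kappa I+\tfrac14B)^{-1}G(x_k+s_j),\qquad s_{j+1}=s_j+v_j.$$
> As soon as $\|v_j\|>1/K$, set $d=s_j+\frac12v_j$ and go to Step 6.
>
> **Step 5:** Return $x_k+\bar s$, where $\bar s$ is the mean of $\bar s_j=s_j+\frac14(v_j-v_{j-1})$, $j=0,\dots,K-1$.
>
> **Step 6:** Set $x_{k+1}=x_k\pm d/\max[1,\|d\|]$, choosing the sign so that $\langle g_k,x_{k+1}-x_k\rangle\le0$. Increase $k$ by one and go to Step 1.

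**Lemma 2.1** *Suppose that A.1 and (2.3) hold. Then each iteration either returns a $40$-critical point or gives $f(x_{k+1})\le f(x_k)-2$.*

**Proof.** Let $H=H(x_k)$ and $q(s)=\langle g_k,s\rangle+\frac12\langle s,Hs\rangle$. For $\|s\|\le1$, (2.2) and (2.3) give

$$\|\nabla f(x_k+s)-\nabla q(s)\|\le\tfrac32,\qquad f(x_k+s)-f(x_k)\le q(s)+\tfrac76. \tag{2.4}$$

Each column formed in Step 2 therefore has error at most $\frac52$. Since steps have length at most one, $\|B-H\|\le\frac52\sqrt n+K^2\le\kappa$. If $d$ comes from Step 3, then $q(x_{k+1}-x_k)\le-\kappa/2$, and (2.4) gives the decrease.

Otherwise let $W=\kappa I+\frac14(B-H)$, whose eigenvalues lie in $[\frac34\kappa,\frac54\kappa]$. Every $s_j$ at which $G$ is called lies in the unit ball, so Step 4 may be rewritten as

$$W(v_j-v_{j-1})=-\nabla q(\bar s_j)-r_j,\qquad\|r_j\|\le\tfrac52. \tag{2.5}$$

Put $c_j=s_j+\frac12v_j$ and $c_{-1}=0$. Then $\bar s_j=\frac12(c_j+c_{j-1})$ and $c_j-c_{j-1}=\frac12(v_j+v_{j-1})$. Taking the inner product of (2.5) with this last vector and summing, we obtain

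$$\tfrac12\langle v_j,Wv_j\rangle+q(c_j)\le\tfrac52\sum_{i\le j}\|v_i\|.$$

Suppose that Step 4 is interrupted with $\nu=\|v_j\|>1/K$. Then $\|d\|\le1+\nu$ and $\nu/(1+\nu)>1/(K+1)$, whence

$$q(d)\le-\tfrac38\kappa\nu^2+\tfrac52(1+\nu)\le-\tfrac72(1+\nu)^2.$$

The choice of sign in Step 6 gives $q(x_{k+1}-x_k)\le q(d)/\max[1,\|d\|]^2\le-\frac72$, and (2.4) again gives the decrease.

If Step 5 is reached, then $\|\bar s\|\le1$. Averaging (2.5) gives

$$\|\nabla q(\bar s)\|\le\frac{\|Wv_{K-1}\|}{K}+\frac52\le20\Big(1+\frac1K\Big)^2+\frac52<34,$$

and so $\|\nabla f(x_k+\bar s)\|\le40$. A point returned in Step 1 is $40$-critical by (2.3). □

**Theorem 2.2** *Suppose that A.1, A.2 and (2.3) hold. Then Algorithm NMK returns a $40$-critical point after $O(n+n^{1/3}(f(x_0)-f_{\rm low}))$ calls to $G$. Every call after the first is made within unit distance of an iterate $x_k$ for which $\|g_k\|>39$ is already known.*

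**Proof.** By Lemma 2.1 there are $T\le1+\frac12(f(x_0)-f_{\rm low})$ iterations. They make at most $(K+1)T+n\lceil T/K^2\rceil\le n+(2K+1)T$ calls. The last statement follows from Steps 2, 4 and 6. □

If $L_g$ is known, one may instead take $B=0$ and $K=\max[4,\lceil\sqrt{L_g}\rceil]$. Then $\|B-H\|\le\kappa$ still holds, and at most $(K+1)T$ calls are made.

## 3 A derivative-free variant for rounded values

We now construct $G$ from $F$, using central differences with stepsize $h$ along an orthonormal basis $v_1,\dots,v_n$. The *deterministic version* takes $h=n^{-1/4}$ and $v_i=e_i$. The *randomized version* takes $h=1$ and, for each estimate, the columns of a fresh Haar-distributed matrix in $SO(n)$. Until Theorem 3.5, we assume A.1, A.3 and

$$L_H=1,\qquad\delta+\eta\le1,\qquad\eta\le\omega\stackrel{\rm def}{=}h/\sqrt n. \tag{3.1}$$

In particular, $|F-f|\le1$.

Subtracting the rounded values at $z\pm hv$ leaves an error of order one in every component. Instead, we slide both points along a direction $u$ in which $f$ is steep, until they meet the same rounding threshold. The offset between them then measures the difference, as on a vernier scale. For a unit vector $v$, write

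$$\phi_\pm(t)=f(z\pm hv+tu),\qquad\Phi_\pm(t)=F(z\pm hv+tu),\qquad D(t)=\phi_+(t)-\phi_-(t).$$

We require that, for a known $\bar a$,

$$\|u\|\le1,\qquad256\le a\stackrel{\rm def}{=}\langle\nabla f(z),u\rangle\le\bar a,\qquad|\langle u,H(z)u\rangle|\le4a. \tag{3.2}$$

> **Algorithm 3.1: vernier difference**
>
> **Step 1:** Set $\ell=\Phi_+(0)$ and $D^0=\Phi_+(0)-\Phi_-(0)$. Unless $\Phi_\pm(-\frac1{16})<\ell\le\Phi_\pm(\frac1{16})$ for both signs, return $D^0$.
>
> **Step 2:** For each sign, bisect $[-\frac1{16},\frac1{16}]$, keeping an interval $[t',t'']$ with $\Phi_\pm(t')<\ell\le\Phi_\pm(t'')$, until $t''-t'\le\omega/(2\bar a)$. Set $t_\pm=t''$.
>
> **Step 3:** Let $p$ be the quadratic interpolating $\Phi_-$ at $-1,0,1$. Return the point of $[D^0-2,D^0+2]$ nearest to $p(t_-)-p(t_+)$.

This takes $O(\log(n\bar a))$ evaluations. Its merit is that rounding contributes only a *relative* error.

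**Lemma 3.1** *Suppose that (3.2) holds. Let $\gamma=2h\langle\nabla f(z),v\rangle$, $\tau=6/a$ and $\beta=\max_{|t|\le\tau}|D(t)-\gamma|$. Then the output $\hat D$ of Algorithm 3.1 satisfies*

$$|\hat D-\gamma|\le4\omega+4\beta+\frac{256|\gamma|+32h|\langle v,H(z)u\rangle|}{a}. \tag{3.3}$$

**Proof.** Since $|D^0-D(0)|\le2$, we always have $|\hat D-D(0)|\le4$. If $|D(0)|>a/64$, then $4<256|\gamma|/a+\beta$. If $h|\langle v,H(z)u\rangle|>a/8$, then $4<32h|\langle v,H(z)u\rangle|/a$. Either inequality gives (3.3), so suppose that neither case occurs.

For $|t|\le\frac1{16}$, (2.2) and (3.2) give

$$|\phi_\pm'(t)-a|\le\tfrac14a+\tfrac18a+1\le\tfrac12a. \tag{3.4}$$

Hence $\phi_\pm(\frac1{16})\ge\phi_+(0)+a/64\ge\phi_+(0)+4$, and similarly $\phi_\pm(-\frac1{16})\le\phi_+(0)-4$. The algorithm therefore reaches Step 2.

Let $\theta=\inf\{t:{\rm fl}(t)\ge\ell\}$, so that $|\theta-\ell|\le\delta$. Because ${\rm fl}$ is monotone, the final intervals satisfy $\phi_\pm(t')\le\theta+\eta$ and $\phi_\pm(t'')\ge\theta-\eta$. By (3.4),

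$$\theta-\eta\le\phi_\pm(t_\pm)\le\theta+\eta+\omega.$$

It follows that $|\phi_+(t_+)-\phi_+(0)|\le\eta+\omega+\delta+1\le3$, and so $|t_+|\le\tau$. It also follows that $\zeta=\phi_-(t_-)-\phi_-(t_+)$ satisfies $|\zeta-D(t_+)|\le3\omega$. Moreover, $|t_--t_+|\le2|\zeta|/a$ by (3.4).

At $-1,0,1$, the polynomial $p$ differs from the Taylor quadratic of $\phi_-$ at zero by at most $\frac76,1,\frac76$. Thus $|p'-\phi_-'|\le\frac76+\frac{13}{48}+\frac1{512}<2$ on $[-\frac1{16},\frac1{16}]$. Combining these bounds,

$$|p(t_-)-p(t_+)-D(0)|\le\frac{4(|\gamma|+\beta+3\omega)}a+3\omega+2\beta\le4\omega+3\beta+\frac{4|\gamma|}a.$$

The projection in Step 3 does not increase the distance to $D(0)$, and $|D(0)-\gamma|\le\beta$. □

Applying Algorithm 3.1 to each $v_i$ gives numbers $\hat D_i$ and the estimate

$$\hat g=\frac1{2h}\sum_{i=1}^n\hat D_iv_i. \tag{3.5}$$

For the randomized version we need two standard facts. By the Poincaré inequality, an $L$-Lipschitz function on the unit sphere of $\mathbb R^n$ has variance at most $L^2/(n-1)$. A function on $SO(n)$ which is $L$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/(24L^2))$ (Meckes, 2019, Theorem 5.17).

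**Lemma 3.2** *Suppose that (3.2) holds. Then*

$$\|\hat g-\nabla f(z)\|\le24+\frac{256\|\nabla f(z)\|+40\|H(z)u\|}{a}. \tag{3.6}$$

*In the randomized version, this holds with probability at least $1-e^{-n}$.*

**Proof.** We have $D(t)-\gamma=2ht\langle v,H(z)u\rangle+r(t,v)$, where $r(t,v)=R_z(tu+hv)-R_z(tu-hv)$. Put

$$\Psi=\Big(\sum_i\max_{|t|\le\tau}r(t,v_i)^2\Big)^{1/2}.$$

The $n$ values of $\beta$ form a vector of norm at most $2h\tau\|H(z)u\|+\Psi$. Taking Euclidean norms in (3.3) therefore gives (3.6), provided that $\Psi\le11h$.

In the deterministic version, Taylor expansion of $R_z$ at $tu$ gives

$$\max_{|t|\le\tau}|r(t,v_i)|\le2h\int_{-\tau}^{\tau}|\langle v_i,\nabla^2R_z(tu)u\rangle|\,dt+\tfrac13h^3.$$

By Minkowski's inequality and (2.2), $\Psi\le2h\tau^2+\frac13\sqrt n\,h^3\le h$.

In the randomized version $|r|\le1$, so we may assume that $n>121$. The functions $r(0,\cdot)$ and $\partial_tr(t,\cdot)$ are odd, and so have mean zero on the sphere. By (2.2), their Lipschitz constants are at most $1$ and $2(1+\tau)$. Since $\max_t|r(t,v)|\le|r(0,v)|+\int_{-\tau}^\tau|\partial_tr(t,v)|\,dt$, the Poincaré inequality gives

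$$\mathbb E\Psi\le(1+4\tau(1+\tau))\sqrt{n/(n-1)}\le2.$$

As a function of the basis, $\Psi$ has Lipschitz constant at most $(1+\tau)^2\le1.05$. The concentration inequality with $t=9$ completes the proof. □

It remains to find a direction $u$ for which the quotient in (3.6) is bounded. Call any $u$ with $\|u\|\le1$ a *ruler* at $y$, and define its *range* as the observable quantity

$$V=\max_\pm|F(y\pm u)-F(y)|.$$

Given $z$ with $\|z-y\|\le1$ and a unit vector $w$, let $u(y,z,w)$ be whichever of $\frac12(z-y\pm w)$ has the larger range at $y$. The next lemma shows that a steep slope near $y$ supplies a good ruler at $y$, even if $\nabla f(y)=0$.

**Lemma 3.3** *The range of $u(y,z,w)$ is at least $\frac14|\langle\nabla f(z),w\rangle|-3$.*

**Proof.** Let $q(s)=\langle\nabla f(y),s\rangle+\frac12\langle s,H(y)s\rangle$. Then

$$|F(y+u)-F(y)-q(u)|\le\tfrac{13}6\qquad\text{whenever }\|u\|\le1. \tag{3.7}$$

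For $s_\pm=z-y\pm w$ we have $q(s_+)-q(s_-)=2\langle\nabla q(z-y),w\rangle$. By (2.2), one of these two vectors satisfies $|q(s)|\ge|\langle\nabla f(z),w\rangle|-\frac12$. The identity $q(s)=3q(s/2)+q(-s/2)$ and (3.7) now give the result. □

The following algorithm estimates the gradient at two points of a ruler and extrapolates back to $y$. If the estimates are too large to be trusted, they reveal a better ruler.

> **Algorithm 3.2: vernier gradient**
>
> **Step 0:** A point $y$ and a ruler $u$ of range at least $2000$ are given.
>
> **Step 1:** Let $V$ be the range of $u$. Replace $u$ by $-u$ if necessary, so that $F(y+u)-F(y)=\varsigma V$ with $\varsigma=\pm1$.
>
> **Step 2:** Compute the estimates $\hat g_1,\hat g_2$ given by (3.5) at $y_1=y+\frac12u$ and $y_2=y+u$, sliding along $\varsigma u$ with $\bar a=3V$.
>
> **Step 3:** If $\max_j\|\hat g_j\|\le20V$, return $2\hat g_1-\hat g_2$. Otherwise let $j$ attain the maximum, replace $u$ by $u(y,y_j,\hat g_j/\|\hat g_j\|)$ and go to Step 1.

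We write $\Lambda_y=\log(2+n+L_g+\|\nabla f(y)\|)$ and $\kappa_g=5\cdot10^4$.

**Lemma 3.4** *Condition (3.2) holds at each use of (3.5) in Algorithm 3.2. If (3.6) holds at each use, the algorithm returns a vector within $\kappa_g$ of $\nabla f(y)$ after $O(n\Lambda_y^2)$ evaluations.*

**Proof.** With $q$ as in Lemma 3.3, (3.7) gives $|\varsigma q(u)-V|\le3$ and $|q(-u)|\le V+3$. Moreover,

$$\langle\nabla q(u/2),u\rangle=q(u),\quad\langle\nabla q(u),u\rangle=\tfrac32q(u)+\tfrac12q(-u),\quad\langle u,H(y)u\rangle=q(u)+q(-u).$$

By (2.2), the slopes $a_j=\langle\nabla f(y_j),\varsigma u\rangle$ therefore satisfy

$$|a_1-V|\le4,\qquad V-7\le a_j\le3V,\qquad|\langle u,H(y_j)u\rangle|\le2V+7\le4a_j. \tag{3.8}$$

This proves (3.2).

Let $\Gamma=\max_j\|\nabla f(y_j)\|$, so that $\Gamma\ge V-7$. Comparing the gradients at $y_1$ and $y_2$ gives $\|H(y_j)u\|\le4\Gamma+\frac14$. Hence (3.6) and $V\ge2000$ imply

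$$\|\hat g_j-\nabla f(y_j)\|\le25+500\,\Gamma/V\le\Gamma/3.$$

In particular, $\hat\Gamma=\max_j\|\hat g_j\|\ge\frac23\Gamma$. If the algorithm stops, then

$$\Gamma\le30V,\qquad\|H(y_j)u\|\le121V,\qquad\|\hat g_j-\nabla f(y_j)\|\le15025. \tag{3.9}$$

Since $\|2\nabla f(y_1)-\nabla f(y_2)-\nabla f(y)\|\le\frac34$, the output has error at most $\kappa_g$.

If it does not stop, the slope of $f$ at $y_j$ along $\hat g_j/\hat\Gamma$ is at least $\hat\Gamma-\Gamma/3\ge\hat\Gamma/2>10V$. By Lemma 3.3, the range at least doubles. No range exceeds $\|\nabla f(y)\|+L_g+2$. There are thus $O(\Lambda_y)$ passes, each costing $O(n\Lambda_y)$ evaluations. □

We can now assemble the method.

> **Algorithm 3.3: NMK-DFO**
>
> **Step 0:** Apply (2.1) with $E=E_1\stackrel{\rm def}{=}40\kappa_g$.
>
> **Step 1:** Run Algorithm NMK on $f/\kappa_g$, where $G(y)$ is the output of Algorithm 3.2 divided by $\kappa_g$. At the first call, use as ruler the coordinate vector of largest range. At later calls, use $u(y,x_k,g_k/\|g_k\|)$, with $x_k$ as in Theorem 2.2.

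**Theorem 3.5** *Suppose that A.1–A.4 hold and that*

$$\epsilon\ge E_1L_H^{1/3}\big(\delta+n^{3/4}\eta\big)^{2/3}. \tag{3.10}$$

*Then the deterministic version of Algorithm NMK-DFO returns an $\epsilon$-critical point after at most*

$$Q_1=O\big((n^2+n^{4/3}N)\,\Lambda^2\big) \tag{3.11}$$

*evaluations. If $n^{3/4}$ is replaced by $n^{1/2}$ in (3.10), the same conclusion holds for the randomized version with probability at least $1-Q_1e^{-n}$.*

**Proof.** After the change of units, (3.10) or its randomized counterpart implies (3.1). By A.4 and (3.7), the first ruler has range at least $E_1-3>2000$.

Suppose that all calls so far satisfied (2.3). Since $\|g_k\|>39$, the slope of $f$ at $x_k$ along $g_k/\|g_k\|$ exceeds $38\kappa_g$. Lemma 3.3 shows that the next ruler has range above $2000$, and Lemma 3.4 shows that the next call satisfies (2.3).

Theorem 2.2 thus applies. After $O(n+n^{1/3}N)$ calls, it gives a point with $\|\nabla f\|\le40\kappa_g=\epsilon$. Since $f(x_k)\le f(x_0)$, A.1 and A.2 imply that

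$$\|\nabla f(y)\|\le\sqrt{2L_g(f(x_0)-f_{\rm low})}+L_g \tag{3.12}$$

at every call. Hence $\Lambda_y=O(\Lambda)$, and (3.11) follows.

In the randomized version, this argument is valid until (3.6) first fails. At most $Q_1$ bases are drawn up to that time, and each fails with conditional probability at most $e^{-n}$. □

When $\eta=0$, condition (3.10) does not involve $n$. If $L_g$ is known, the choice $B=0$ described after Theorem 2.2 replaces (3.11) by $O(n(1+\sqrt\chi)(1+N)\Lambda^2)$. This is of order $n\epsilon^{-7/4}$ up to logarithms, and is preferable for large $n$.

## 4 A variant for second-order critical points

Differences of the above gradients only guarantee a Hessian error of order $\sqrt n$. To remove this factor, we measure the curvature of a level set on which $F$ jumps. In this section, A.1 and A.3 hold with $\eta=0$, and $L_g$ is known. In the two lemmas, $L_H=1$ and $\delta\le1$. We use the deterministic version of Algorithm 3.2.

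**Lemma 4.1** *There is an absolute constant $c_1$ with the following property. Given a ruler at $y$ of range $V\ge2000$, one can compute, with $O(n^2\Lambda_y^2)$ evaluations, a symmetric matrix $B$ such that*

$$\|B-H(y)\|\le c_1\big(1+\|H(y)\|/V\big). \tag{4.1}$$

**Proof.** Run Algorithm 3.2 and use the quantities of its last pass. This can only increase $V$. Put $z=y_1$, $\bar u=\varsigma u$, $M=n+L_g+V$ and $\theta=\inf\{t:{\rm fl}(t)\ge F(z)\}$.

Let $\|s\|\le1/(100M)$. By (3.8) and (3.9), $|f(z+s)-\theta|\le3$, and the derivative of $t\mapsto f(z+s+t\bar u)$ is at least $a_1/2$ for $|t|\le\frac1{16}$. The equation

$$f(z+s+t\bar u)=\theta$$

therefore has a unique solution $t(s)$ in this interval, and $|t(s)|\le6/a_1$. Since $\eta=0$, bisection on the test $F\ge F(z)$ locates $t(s)$ to any accuracy.

Put $x(s)=z+s+t(s)\bar u$ and $a=\langle\nabla f(x(s)),\bar u\rangle$. Implicit differentiation gives

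$$w\stackrel{\rm def}{=}-\nabla t=\frac{\nabla f(x(s))}a,\qquad S\stackrel{\rm def}{=}-\nabla^2t=\frac{P^TH(x(s))P}{a},\qquad P=I-\bar uw^T. \tag{4.2}$$

By (3.9), $\|\nabla f(x(s))\|\le30V+726V/a_1+1\le31V$. Hence $\|w\|$ and $\|P\|$ are $O(1)$, and $\|S\|=O(M)$. It follows that $P$ and $1/a$ are $O(M)$-Lipschitz in $s$ and that $H(x(s))$ is $O(1)$-Lipschitz. Thus $S$ is $O(M^2)$-Lipschitz.

Let $\sigma=1/(200M^4)$, and compute $t(s)$ to accuracy $\sigma^3$ at $s=0$, $\sigma e_i$ and $\sigma(e_i+e_j)$. This takes $O(n^2\log M)$ evaluations. First and second forward differences give estimates $\hat w$ and $\hat S$ of $w$ and $S$ at $s=0$. Their errors are $O(M^2\sigma)$ in each entry, and hence $O(1/M)$ in norm.

From now on take $s=0$, and put $H_*=H(x(0))$ and $b=H_*\bar u$. Expanding (4.2) gives

$$H_*=aS+bw^T+wb^T-\langle b,\bar u\rangle ww^T.$$

Define $B$ by substituting $V$, $\hat S$, $\hat w$ and $\hat b=2\varsigma(\hat g_2-\hat g_1)$ for $a$, $S$, $w$ and $b$. By (2.2), (3.8) and (3.9), we have $|a-V|=O(1)$, $\|\hat b-b\|=O(1)$ and $\|b\|=O(V)$. Since $V\le M$, it follows that $\|B-H_*\|=O(1+\|S\|)$. Finally, $\|H_*-H(y)\|\le1$ and $\|S\|=O(\|H_*\|/V)$, which proves (4.1). □

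Set $V_0=\max[2000,4c_1]$ and $\kappa_H=7c_1$.

**Lemma 4.2** *Given a ruler at $y$ of range at least $V_0$, one can compute, with $O(n^2\Lambda_y^2)$ evaluations, a symmetric matrix $B$ such that $\|B-H(y)\|\le\kappa_H$.*

**Proof.** Write $H=H(y)$. A first use of Lemma 4.1 gives $\|B-H\|\le c_1+\frac14\|H\|$. Let $d$ be a unit eigenvector of $B$ for an eigenvalue of largest modulus. Then

$$|\langle d,Hd\rangle|\ge\|H\|-2\|B-H\|\ge\tfrac12\|H\|-2c_1.$$

By (3.7), the range of $d$ is at least $\frac14\|H\|-c_1-3$. The better of $d$ and the given ruler thus has a range $V\ge V_0$ for which $\|H\|\le4(V+c_1+3)\le6V$. Apply Lemma 4.1 again with this ruler. □

A trust-region method with fixed radius now suffices, because each step serves as the next ruler. Let $\kappa_m=V_0+\kappa_g+\kappa_H+3$ and $E_2=9\kappa_m^2$.

> **Algorithm 4.1: TR-DFO**
>
> **Step 0:** Apply (2.1) with $E=E_2$. Let $u_0$ be the coordinate vector of largest range at $x_0$, and set $k=0$.
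>
> **Step 1:** Using the ruler $u_k$ at $x_k$, compute $g_k$ by Algorithm 3.2 and $B_k$ by Lemma 4.2.
>
> **Step 2:** Let $s_k$ globally minimize $m_k(s)=\langle g_k,s\rangle+\frac12\langle s,B_ks\rangle$ subject to $\|s\|\le1$.
>
> **Step 3:** If $m_k(s_k)\ge-\kappa_m$, return $x_k+s_k$. Otherwise set $x_{k+1}=x_k+s_k$ and $u_{k+1}=s_k$, increase $k$ by one and go to Step 1.

**Theorem 4.3** *Suppose that A.1–A.4 hold with $\eta=0$, and that $\epsilon\ge E_2L_H^{1/3}\delta^{2/3}$. Then, after $O(n^2(1+N)\Lambda^2)$ evaluations, Algorithm TR-DFO returns a point $x$ such that*

$$\|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad\lambda_{\min}(H(x))\ge-\sqrt{L_H\epsilon}.$$

**Proof.** In the new units $\delta\le1$, and $u_0$ has range at least $E_2-3\ge V_0$. If $u_k$ has range at least $V_0$ and iteration $k$ is not the last, then

$$f(x_k)-f(x_{k+1})\ge\kappa_m-\kappa_g-\tfrac12\kappa_H-\tfrac16\ge V_0+2.$$

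So $u_{k+1}$ also has range at least $V_0$, and there are $O(1+N)$ iterations. The evaluation bound follows from Lemmas 3.4 and 4.2, together with (3.12).

At the last iteration, the optimality conditions for Step 2 give a $\lambda\ge0$ such that

$$(B_k+\lambda I)s_k=-g_k,\qquad B_k+\lambda I\succeq0,\qquad\lambda(1-\|s_k\|)=0$$

(Moré and Sorensen, 1983). These imply that $m_k(s_k)\le-\lambda/2$, and hence that $\lambda\le2\kappa_m$. Therefore

$$\|\nabla f(x)\|\le\lambda+\kappa_g+\kappa_H+\tfrac12\le3\kappa_m,\qquad\lambda_{\min}(H(x))\ge-\lambda-\kappa_H-1\ge-3\kappa_m.$$

Since $3\kappa_m=\sqrt{E_2}\le E_2$, the result follows. □

## 5 Lower bounds on the attainable accuracy

We now show that neither term in (3.10) can be substantially improved. The arguments for $\eta$ use the established device of hiding a direction by concentration of measure, as in Risteski and Li (2016) and Jin et al. (2018). We give them in full because we need them under A.4.

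If $v$ is uniform on the unit sphere, $x\ne0$ and $t>0$, then (Ball, 1997, Lemma 2.2)

$$\mathbb P\big[\langle v,x\rangle\ge t\|x\|\big]\le e^{-nt^2/2}. \tag{5.1}$$

We use the cut-off $b(x)=\max[0,1-\|x\|^2]^3$. It satisfies $\|\nabla b\|\le2$, and its Hessian is bounded and Lipschitz with absolute constants.

**Lemma 5.1** *Let $X$ be a set of $m\ge3$ points, let $x_*\in X$, and suppose that $n\ge64\log^{7/3}m$. Then there is a function $\phi$ such that*

$$\|\nabla\phi(x_*)\|\ge\tfrac34,\qquad\|\nabla\phi\|\le4\ \text{ on }\mathbb R^n,\qquad|\phi|\le3n^{-3/4}\log^{7/4}m\ \text{ on }X.$$

*Moreover, $|\phi|$, $\|\nabla^2\phi\|$ and the Lipschitz constant of $\nabla^2\phi$ are $O(1)$.*

**Proof.** Translate so that $x_*=0$, and write $X=\{z_1,\dots,z_m\}$. Put $\lambda=2\sqrt{(\log m)/n}$ and $\mu=\lambda^{3/2}$, so that $\lambda\le\frac14$ and $\mu\log m\le\frac18$. By (5.1) and a union bound, some unit vector $v$ satisfies $|\langle v,z_i-z_j\rangle|\le\lambda\|z_i-z_j\|$ for all $i,j$. Define

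$$\psi_i(x)=\langle v,z_i\rangle+\lambda\sqrt{\lambda+\|x-z_i\|^2},\qquad\psi=-\mu\log\sum_ie^{-\psi_i/\mu}.$$

We have $\psi_i(z_j)\ge\langle v,z_j\rangle$ and $\psi_j(z_j)=\langle v,z_j\rangle+\mu$. Hence

$$|\psi(z_j)-\langle v,z_j\rangle|\le\mu\log m\le3n^{-3/4}\log^{7/4}m.$$

Along any line with unit direction, the first three derivatives of $\psi_i$ are bounded by $\lambda$, $\sqrt\lambda$ and $3$. Taking expectations over $i$ with weights proportional to $e^{-\psi_i/\mu}$, we have

$$\psi'=\mathbb E\psi_i',\qquad\psi''=\mathbb E\psi_i''-\frac{{\rm Var}(\psi_i')}\mu,\qquad\psi'''=\mathbb E\psi_i'''-\frac{3\,{\rm Cov}(\psi_i',\psi_i'')}\mu+\frac{\mathbb E(\psi_i'-\psi')^3}{\mu^2}.$$

Thus $|\psi'|\le\frac14$, $|\psi''|\le1$ and $|\psi'''|\le8$. By polarization, the third derivative tensor of $\psi$ has norm $O(1)$. Since also $|\psi(0)|\le\frac18$, the function $\phi(x)=(\langle v,x\rangle-\psi(x))\,b(x)$ has the stated properties. □

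**Theorem 5.2** *There are absolute constants $c,C>0$ with the following property. Fix $n,\epsilon,L_H,\delta,\eta$ and $Q\ge2$. Suppose that an algorithm makes at most $Q$ evaluations and returns an $\epsilon$-critical point with probability at least $\frac23$ on every problem satisfying A.1–A.4 with $N,\chi\le C$. Then*

$$\epsilon\ge cL_H^{1/3}\Big(\delta+\frac{n^{1/2}\eta}{\log^{1/2}Q}\Big)^{2/3}. \tag{5.2}$$

*If the algorithm is deterministic, then also*

$$\epsilon\ge cL_H^{1/3}\Big(\delta+\frac{n^{3/4}\eta}{\log^{7/4}Q}\Big)^{2/3}. \tag{5.3}$$

*If it is deterministic and succeeds even without A.4, then (5.3) holds with $\eta$ replaced by $\delta+\eta$.*

**Proof.** Choose units and origin so that $\epsilon=\frac12$, $x_0=e_1$ and $L_H$ is a sufficiently large absolute constant. For a unit vector $v$, let

$$f_0(x)=6\|x\|^2,\qquad f_v(x)=f_0(x)-\langle v,x\rangle b(x).$$

These functions satisfy A.1, A.2 and A.4, with $N,\chi=O(1)$. We have $\nabla f_v(x)=\alpha(x)x-b(x)v$ for a scalar $\alpha(x)\ge10$. At a $\frac12$-critical point, it follows that $\|x\|\le0.15$ and so $b(x)\ge0.9$. Since $\alpha(x)x$ is then within $\frac12$ of $b(x)v$,

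$$\langle v,x\rangle\ge\tfrac12\|x\|>0. \tag{5.4}$$

In particular, $f_v$ and $f_{-v}$ have no common $\frac12$-critical point.

These two functions agree outside the unit ball, and are at most $7$ in modulus inside it. If $\delta>7$, rounding to the nearest multiple of $2\delta$ gives them the same oracle. If $\eta\ge1$, both admit the oracle $f_0$. Either case contradicts the success probability, so

$$\delta\le7\qquad\text{and}\qquad\eta<1. \tag{5.5}$$

Next let ${\rm fl}$ be the identity and draw $v$ uniformly. Let the oracle for $f_v$ return $f_0(x)$ whenever $|f_v(x)-f_0(x)|\le\eta$, and $f_v(x)$ otherwise. The run of the algorithm on $f_0$ is independent of $v$. By (5.1), the two runs differ with probability at most $2Qe^{-n\eta^2/2}$, and the output of the run on $f_0$ satisfies (5.4) with probability at most $e^{-n/8}$. Thus

$$\tfrac23\le2Qe^{-n\eta^2/2}+e^{-n/8}.$$

For $n\ge9$, this gives $n\eta^2\le2\log(6Q)$. For $n\le8$, we have $n\eta^2<8$. Together with (5.5), this proves (5.2).

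Now let the algorithm be deterministic, and put $m=Q+1$. If $n<64\log^{7/3}m$, both remaining claims follow from (5.5). Otherwise, run the algorithm on $f_0$. Apply Lemma 5.1 to a set of $m$ points containing its queries and its output $x_*$. Both functions $f_0\pm\phi$ satisfy A.1, A.2 and A.4 with $N,\chi=O(1)$, and one of them has gradient norm at least $\frac34$ at $x_*$. If $\eta\ge3n^{-3/4}\log^{7/4}m$, both are consistent with all the answers given, which is a contradiction. This proves (5.3).

Finally, if A.4 is not required, answer zero to every query. Take $f=\phi$ for the resulting points, with $\xi=0$ and rounding to the nearest multiple of $2\delta$. The algorithm then fails if $\delta>3n^{-3/4}\log^{7/4}m$, which proves the last claim. □

## 6 Discussion and conclusions

Theorems 3.5 and 5.2 establish (1.2). Consider errors of a given size $\delta$ and a budget polynomial in $n$. Up to logarithms, the attainable gradient norm is $L_H^{1/3}\delta^{2/3}$ multiplied by $n^{1/2}$ for deterministic methods under arbitrary noise, by $n^{1/3}$ for randomized methods under arbitrary noise, and by a constant under rounding. The lower bound of order $L_H^{1/3}\delta^{2/3}$ holds for every budget. Theorem 4.3 attains this order for second-order critical points with, up to logarithms, the evaluation count of ARC-DFO. It tolerates rounding errors larger by a factor of order $n$ than the arbitrary errors allowed by the threshold of Jin et al. (2018).

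Correct rounding is not required for the first-order result. The dimension disappears from (3.10) as soon as $\eta\le n^{-3/4}\delta$, that is, when the oracle computes $\frac34\log_2n$ more correct bits than it reports. With randomization, $\frac12\log_2n$ bits suffice. By Theorem 5.2, both counts are optimal up to an additive term of order $\log\log Q$. This setting describes, for instance, a simulation which prints fewer digits than it computes. Errors in representing the query points can be included in $\xi$.

These conclusions are theoretical. The constants are very large and have not been optimized, $L_H$ must be known, and round-off in the algorithms' own linear algebra is not modelled. We have proved that the accuracies are optimal, but make no such claim for the evaluation counts. We also leave open whether the factor $n^2$ in Theorem 4.3 can be reduced, and how many guard bits its conclusion requires.
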